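# Removing the Bias from an Incremental Gain Bound: The Exact Price of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential integral quadratic constraints apply to causal operators whose incremental $L_2$-gain bound has no bias term. We ask whether an operator whose bound has a bias is the sum of such an operator and a uniformly bounded remainder. Without causality, this is possible with an arbitrarily small increase in gain. With causality, for operators with dead time $\tau$ on a horizon $T>\tau$, we show that the worst-case threshold for reducing the bias to a fraction $\beta<1$ is a gain factor $\beta+(1-\beta)\sqrt n$, where $n=\lceil T/\tau\rceil-1$. If $\tau=0$ or $T=\infty$, there is a scalar time-varying operator whose bias cannot be reduced at any gain. For $T=\infty$ there is also a time-invariant operator whose bias cannot be removed, even after feedback encapsulation by any stable rational filter that has nonzero DC gain and meets the small-gain condition. For $N$ scalar samples, dither leaves a remainder of order $\sqrt N$, and an example shows that this order is optimal for gain factors strictly between $1$ and $\sqrt2$.

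## I. Introduction

Integral quadratic constraints (IQCs) [1] allow a difficult component of a feedback loop to be replaced by an inequality. Wang and Manchester [2] combined this idea with contraction analysis [3] by imposing the inequality on the derivative of the component. Their *differential IQCs* ($\delta$-IQCs) address continuity of the closed loop as well as boundedness, the two requirements in Zames's notion of stability [4].

Two classes of uncertainty appear in [2]. A *locally affine bounded* operator satisfies an incremental gain bound with an additive bias, and a *locally bounded* operator satisfies one without bias. Only the second class admits $\delta$-IQCs. For the first, [2] suggests feedback encapsulation [5] and carries it out for a friction law.

A bias looks like the effect of a bounded disturbance, and this suggests a question. *Is every causal, locally affine bounded operator the sum of a causal, locally bounded operator and a bounded remainder?* If it were, the remainder could join the disturbance input, and $\delta$-IQCs would cover the whole class.

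Without causality the answer is yes, by Kirszbraun's theorem [6]–[8]. Analogous statements fail for general Banach spaces: Naor found Lipschitz maps on nets with no uniformly continuous extension [9], and quantitative limits on approximate extension [10]. Kirszbraun's theorem can also fail when an order must be preserved [11]. In control, dither smooths nonlinearities causally [12], and kernel methods fit causal models with incremental IQCs to finite data [13]. Our question differs from data fitting because the operator is already defined, and causal, on every input. We know of no earlier treatment of it.

In this paper we show that the answer is no, and we determine the trade-off between gain and bias. It depends only on the number of dead times in the horizon. When that number is infinite, an operator can have arbitrarily small gain and bias and still lie at infinite distance from every causal, uniformly continuous operator. The upper bounds are short applications of classical tools. The main contribution is the matching lower bound and its extension to time-invariant operators and their encapsulations.

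Section II gives the background. Section III defines causal splittings and constructs them. Section IV proves the main results, and Section V treats a sampled example.

## II. Background

### A. Notation

Time runs over $[0,T)$, where $0<T\le\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathcal L_2$ norm. The truncation of $v$ at time $t$ is $(v)_t$, which is zero for $t\le0$. The space $\mathcal L_{2e}$ consists of the signals whose truncations at all finite $t\le T$ are in $\mathcal L_2$. The right shift by $s$, padded with zeros, is $S_s$, and $S_s^*$ is the left shift.

An operator $\Delta$ has *dead time* $\tau\ge0$ if $(\Delta(v))_t$ depends only on $(v)_{t-\tau}$ for every $t$. It is *causal* if this holds with $\tau=0$. A causal operator on $\mathcal L_2$ extends uniquely to a causal operator on $\mathcal L_{2e}$. For $T=\infty$, an operator is *time-invariant* if it commutes with every $S_s$. A *scalar* operator has one input and one output.

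### B. Incremental Gain with Bias

**Definition 1.** A causal operator $\Delta$ has *bias* $C_0$ and *slope* $C_1$ if, for all inputs $v,\bar v$ and all finite $t\le T$,
$$\|(\Delta(v)-\Delta(\bar v))_t\|\le C_0+C_1\|(v-\bar v)_t\|.\tag{1}$$

These constants are upper bounds and need not be minimal. By causality, it suffices to check (1) without truncations for inputs in $\mathcal L_2$.

Following [2], $\Delta$ is locally affine bounded if (1) holds for some constants, and locally bounded if it holds with $C_0=0$. In the latter case every directional derivative satisfies $\|\delta_w\|\le C_1\|\delta_v\|$, which is the $\delta$-IQC with multiplier $\operatorname{diag}(C_1^2I,-I)$.

### C. Approximation without Causality

Kirszbraun's theorem [6], [8] states that a 1-Lipschitz map from a subset of a real Hilbert space into another real Hilbert space has a 1-Lipschitz extension to the whole space. The following consequence is standard; compare [7], [8].

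**Proposition 1.** *Let $f:X\to Y$ be a map between Hilbert spaces with $\|f(x)-f(\bar x)\|\le C_0+C_1\|x-\bar x\|$. For each $c>C_1$ there is a $c$-Lipschitz map $\Phi$ with*
$$\sup_x\|f(x)-\Phi(x)\|\le r(c):=\frac{cC_0}{\sqrt{2(c^2-C_1^2)}}.$$

*Proof.* Write $r=r(c)$. The Cauchy–Schwarz inequality gives $(C_0+C_1s)^2\le2r^2+c^2s^2$. Let $(e_x)_{x\in X}$ be the standard basis of $\ell_2(X)$. Then $(cx,re_x)\mapsto f(x)$ is 1-Lipschitz on a subset of $X\oplus\ell_2(X)$. Extend it, and let $\Phi(x)$ be the value at $(cx,0)$. ∎

## III. Causal Splitting

**Definition 2.** A *$(B,\gamma)$-splitting* of $\Delta$ is a causal operator $F$, with bias $B$ and slope $\gamma$, whose *remainder*
$$\sup_{v\in\mathcal L_2}\|\Delta(v)-F(v)\|$$
is finite. The operator $F$ need not be time-invariant or retain the dead time of $\Delta$.

Given a $(0,\gamma)$-splitting, every trajectory of a loop containing $\Delta$ is a trajectory of the loop containing $F$, driven by an extra disturbance of bounded energy. The second loop is of the kind studied in [2]. A dead time makes such a splitting possible.

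**Proposition 2.** *Let $0<\tau<T<\infty$ and $n=\lceil T/\tau\rceil-1$. Suppose $\Delta$ has dead time $\tau$, bias $C_0$ and slope $C_1$. For each $c>C_1$, it has a $(0,c\sqrt n)$-splitting with remainder at most $r(c)\sqrt n$.*

*Proof.* Let $J_k=[k\tau,(k+1)\tau)\cap[0,T)$ for $0\le k\le n$. On $J_0$ the output does not depend on the input, and we take $F=\Delta$.

For $k\ge1$, the output on $J_k$ is a function of $(v)_{k\tau}$ to which Proposition 1 applies. Define $F$ on $J_k$ by the resulting approximation. Then $F$ is causal, and both bounds follow by summing squares over $k$. ∎

The same argument handles a persistent bias, such as that of a relay, when the memory is finite.

**Corollary 3.** *Let $T=\infty$ and $0<\tau\le M$. Suppose the output of $\Delta$ on each $J_k$ is a function of the input on $[k\tau-M,k\tau)$, and that these functions satisfy the hypothesis of Proposition 1 with common constants. For each $c>C_1$, there is a causal $F$ with zero bias and slope $c\sqrt{\lceil M/\tau\rceil}$ whose error on each $J_k$ is at most $r(c)$.*

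*Proof.* Approximate block by block as above. Each instant belongs to at most $\lceil M/\tau\rceil$ input windows. ∎

For sampled signals, the increase in slope can be exchanged for a larger remainder. The tool is dither [12], or smoothing by convolution as in [14].

**Proposition 4.** *Let $\Delta$ be a causal Borel map on scalar sequences of length $N$, with bias $C_0>0$ and slope $C_1$. For each $\gamma>C_1$, it has a $(0,\gamma)$-splitting with remainder at most*
$$C_0\left(1+\frac{C_1\sqrt N}{\sqrt{2\pi}\,(\gamma-C_1)}\right).\tag{2}$$

*Proof.* Put $F(v)=\mathbb E\,\Delta(v+\nu g)$, where $\nu>0$ and $g$ is standard Gaussian in $\mathbb R^N$. This map is causal and smooth, and its remainder is at most $C_0+C_1\nu\sqrt N$.

For a unit vector $u$, let $\zeta=\langle g,u\rangle$. The derivative of $F$ in the direction $u$ is $\nu^{-1}\mathbb E[\zeta\Delta(v+\nu g)]$. The reflection $g\mapsto g-2\zeta u$ preserves the law of $g$, so this derivative equals
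$$\frac1{2\nu}\mathbb E\big[\zeta\big(\Delta(v+\nu g)-\Delta(v+\nu g-2\nu\zeta u)\big)\big].$$
Its norm is at most $C_1+C_0/(\nu\sqrt{2\pi})$. Choose $\nu$ to make this equal to $\gamma$. ∎

## IV. The Price of Causality

### A. Problem Statement

We seek the pairs $(B,\gamma)$ for which every operator with a given dead time, bias and slope has a $(B,\gamma)$-splitting.

**Assumption 1.** Time is continuous, $0\le\tau<T\le\infty$, and $C_0,C_1>0$.

Define
$$n=\sup\{m\in\mathbb N:m\tau<T\},\qquad \gamma^*(\beta)=C_1\big(\beta+(1-\beta)\sqrt n\big),\quad 0\le\beta<1.$$
Both are infinite if $\tau=0$ or $T=\infty$. Otherwise $n=\lceil T/\tau\rceil-1$.

### B. A Parity Tree

The lower bounds come from an operator that reads one number for each leaf of a tree. At each stage it reports the parities of the subtrees below the current node. Only afterwards does the input select the subtree to enter.

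The parities of abandoned subtrees involve disjoint data, so together they have slope one. The parities along the selected path involve overlapping data, but they are few and small enough to be absorbed in the bias. A noncausal approximation can delete them. A causal approximation does not yet know which ones to delete.

**Proposition 5.** *Let $m\ge2$ be an integer with $m\tau<T$, and let $d,\varepsilon,\rho>0$. There exist a scalar Lipschitz operator $\Gamma$ with dead time $\tau$, a number $R>0$, and a finite set $U\subset\mathcal L_2$ with the following properties.*

1. *$\Gamma$ has bias $(\sqrt m-1)d$ and slope $1+\varepsilon$. Its outputs vanish on $[0,\tau]$ and have norm at most $R$.*
2. *If $F$ is causal and $\|F(v)-\Gamma(v)\|\le\rho$ on $U$, then some $v,\bar v\in U$ satisfy*
$$\|v-\bar v\|=d,\qquad\|F(v)-F(\bar v)\|\ge(\sqrt m-\varepsilon)d.$$

*Proof.* **Construction.** Choose an integer $\lambda\ge2$ with $2\rho/\sqrt\lambda\le\varepsilon d$. A *node* is a word $p$ over $\{1,\dots,\lambda\}$ of length $1\le|p|\le m$. A *leaf* is a node of length $m$. Write $p|k$ for the prefix of length $k$, and $p^-$ for $p$ without its last letter.

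Choose $h>0$ with $m(\tau+4h)<T$. Put $t_k=k(\tau+4h)$ and
$$I_k=[t_k+h,\,t_k+2h]\quad(0\le k<m),\qquad O_k=[t_k-h,\,t_k]\quad(1\le k\le m).$$
Thus $O_k$ starts $\tau+h$ after $I_{k-1}$ ends, and $I_k$ starts $h$ after $O_k$ ends. Choose orthonormal functions as follows:

- $\varphi_\ell$, supported in $I_0$, for each leaf $\ell$;
- $\xi_k$, supported in $I_k$, for $1\le k<m$;
- $\psi_p$, supported in $O_{|p|}$, for each node $p$.

An input $v$ determines *data* $x_\ell=\langle v,\varphi_\ell\rangle$ and *selectors* $y_k=\langle v,\xi_k\rangle$.

With $\ell$ ranging over the leaves that have prefix $p$, set
$$g_p(x)=\min\Big\{\frac d2,\ \min_\ell|x_\ell|\Big\}\prod_\ell\operatorname{sgn}x_\ell .$$
This is the min-sum parity rule of coding theory, clipped at $d/2$. It is 1-Lipschitz in the coordinates on which it depends. Indeed, if $g_p(x)$ and $g_p(\bar x)$ have opposite signs, then so do some $x_\ell$ and $\bar x_\ell$, and the difference is at most $|x_\ell|+|\bar x_\ell|=|x_\ell-\bar x_\ell|$. Otherwise the difference is that of the two minima.

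Let $D=d\sqrt{2m\lambda}/(2\varepsilon)$. For words $q$ of length less than $m$, define gates by $\theta_\emptyset=1$ and
$$\theta_q(y)=\max\Big\{0,\ 1-\max_{k\le|q|}|y_k/D-2q_k|\Big\}.$$
Finally, set
$$\Gamma(v)=\sum_p\theta_{p^-}(y)\,g_p(x)\,\psi_p.\tag{3}$$
The output on $O_k$ uses only the input on $I_0,\dots,I_{k-1}$. Hence $\Gamma$ has dead time $\tau$. Its outputs vanish on $[0,\tau]$ because $O_1$ starts later.

**Property 1.** Fix $y$. For each $k$, at most one letter $i$ satisfies $|y_k/D-2i|<1$. There is therefore a word $q$ of length $m-1$ such that every word with a nonzero gate is a prefix of $q$. Only the $m\lambda$ children of these prefixes contribute to (3), so we may take $R=d\sqrt{m\lambda}/2$.

Of these children, $m-1$ are themselves prefixes of $q$. None of the others is a prefix of another, so their functions $g_p$ depend on disjoint sets of coordinates. Changing $x$ by a vector of length $s$ therefore changes the output by at most
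$$\sqrt{s^2+(m-1)\min\{d,s\}^2}\le s+(\sqrt m-1)d.\tag{4}$$
For $s\le d$, inequality (4) is immediate. For $s\ge d$, it holds because the left side minus $s$ is decreasing. The left side is also at most $\sqrt m\,s$.

Changing $y$ to $\bar y$ affects at most $2m\lambda$ terms of (3), each by at most $d|y-\bar y|/(2D)$. The output thus changes by at most $\varepsilon|y-\bar y|$. Bessel's inequality now gives Property 1 and the Lipschitz continuity of $\Gamma$.

**Property 2.** Let $\sigma$ assign a sign to each leaf, and let $\ell$ be a leaf. Let $U$ consist of all the inputs
$$v(\sigma,\ell)=\frac d2\sum_{|p|=m}\sigma_p\varphi_p+\sum_{k=1}^{m-1}2D\ell_k\,\xi_k .$$
For a node $p$ of length $k$, put
$$e_p(\sigma)=\big\langle(F-\Gamma)(v(\sigma,\ell)),\psi_p\big\rangle,$$
where $\ell$ is any leaf with prefix $p^-$. The choice of $\ell$ does not matter, because both operators are causal and the input up to time $t_k$ depends only on $\sigma$ and $\ell|(k-1)$.

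By Bessel's inequality, for every $(\sigma,\ell)$,
$$\sum_{k=1}^m\ \sum_{p:\,p^-=\ell|(k-1)}e_p(\sigma)^2\le\rho^2.\tag{5}$$
Define the error along the selected path by
$$E(\sigma,\ell)=\Big(\sum_{k=1}^m e_{\ell|k}(\sigma)^2\Big)^{1/2}.$$
Draw $\sigma$ and $\ell$ uniformly and independently. The letter $\ell_k$ is uniform and independent of $(\sigma,\ell|(k-1))$. Hence (5) gives $\mathbb E[E^2]\le\rho^2/\lambda$.

Let $\sigma^\ell$ be $\sigma$ with its sign at $\ell$ reversed. The pair $(\sigma^\ell,\ell)$ has the same law as $(\sigma,\ell)$. Consequently, for some $(\sigma,\ell)$,
$$E(\sigma,\ell)+E(\sigma^\ell,\ell)\le2\rho/\sqrt\lambda .$$
Take $v=v(\sigma,\ell)$ and $\bar v=v(\sigma^\ell,\ell)$, so that $\|v-\bar v\|=d$. All gates along $\ell$ equal one, and each $g_{\ell|k}$ switches between $d/2$ and $-d/2$. Projecting onto the span of $\psi_{\ell|1},\dots,\psi_{\ell|m}$ gives
$$\|F(v)-F(\bar v)\|\ge\sqrt m\,d-2\rho/\sqrt\lambda\ge(\sqrt m-\varepsilon)d.\qquad∎$$

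### C. The Exact Trade-off

**Theorem 6.** *Let Assumption 1 hold.*

*(a) If $0\le\beta<1$ and $\gamma>\gamma^*(\beta)$, then every operator with dead time $\tau$, bias $C_0$ and slope $C_1$ has a $(\beta C_0,\gamma)$-splitting.*

*(b) There is a single scalar operator, in general time-varying, with dead time $\tau$, bias $C_0$ and slope $C_1$, that has no $(\beta C_0,\gamma)$-splitting whenever $0\le\beta<1$ and $\gamma<\gamma^*(\beta)$.*

*(c) If $\tau=0$ or $T=\infty$, the operator in (b) has no splitting with bias below $C_0$. It also lies at infinite uniform distance from every causal operator that is uniformly continuous on $\mathcal L_2$.*

*Proof.* In (a), $n$ is finite. Take $F$ from Proposition 2 with $c$ close to $C_1$, and use $\beta\Delta+(1-\beta)F$.

For (b) and (c), the rescaling $v\mapsto C_0\Delta(C_1v/C_0)$ lets us assume $C_0=C_1=1$. If $n=1$, take $\Delta=S_\tau$. Large inputs supported in $[0,T-\tau)$ show that every splitting has slope at least $1=\gamma^*(\beta)$.

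Now let $n\ge2$. For $j\ge1$, put $m_j=n$ if $n$ is finite and $m_j=j+1$ otherwise. Choose $s_0>0$ with $m_j\tau<T-s_0$ for all $j$. Apply Proposition 5 on the interval $[s_0,T)$ with
$$m=m_j,\qquad d=d_j:=\frac1{\sqrt{m_j}-1},\qquad\varepsilon=\frac1j,\qquad\rho=j,$$
and call the results $\Gamma_j,R_j,U_j$.

Let $\xi$ be a unit vector supported in $[0,s_0]$, and put $z=\langle v,\xi\rangle$. Choose centres $z_j$ so that the functions
$$\chi_j(z)=\max\{0,\ 1-|z-z_j|/(jR_j)\}$$
have disjoint supports. Define
$$\Delta(v)=\sum_{j\ge1}\frac{\chi_j(z)}{1+2/j}\,\Gamma_j(v).$$
Its outputs vanish before $s_0+\tau$, so it has dead time $\tau$.

To check (1), first suppose that at most one $\chi_j$ is nonzero on $\{z,\bar z\}$. Then
$$\|\Delta(v)-\Delta(\bar v)\|\le\frac{1+(1+1/j)\|v-\bar v\|+|z-\bar z|/j}{1+2/j}\le1+\|v-\bar v\|.$$
Otherwise $z$ and $\bar z$ lie in different supports. In that case $\|\Delta(v)\|$ is at most the distance from $z$ to the boundary of its support, and likewise for $\bar v$. These two distances sum to at most $|z-\bar z|$. Thus $\Delta$ has bias $1$ and slope $1$.

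Let $F$ be causal with finite remainder $\rho_0$. For $v$ supported in $[s_0,T)$, the causal operator $v\mapsto(1+2/j)F(z_j\xi+v)$ is within $3\rho_0$ of $\Gamma_j$. For $j\ge3\rho_0$, Proposition 5 therefore gives inputs $v_j,\bar v_j$ with
$$\|v_j-\bar v_j\|=d_j,\qquad\|F(v_j)-F(\bar v_j)\|\ge\frac{(\sqrt{m_j}-1/j)\,d_j}{1+2/j}.\tag{6}$$

If $n$ is finite and $F$ has bias $\beta$ and slope $\gamma$, divide (6) by $d_j$ and let $j\to\infty$. This gives $\beta(\sqrt n-1)+\gamma\ge\sqrt n$, which is $\gamma\ge\gamma^*(\beta)$.

If $n=\infty$, then $d_j\to0$ while the lower bound in (6) tends to $1$. So $F$ is not uniformly continuous, and it cannot have bias below $1$ at any finite slope. ∎

The theorem does not affect small-gain estimates that compare two trajectories directly through (1) and keep a bias in the conclusion. It limits the replacement of $\Delta$ by one bias-free model that is valid for all inputs.

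### D. Time Invariance and Feedback Encapsulation

Let $T=\infty$, and let $\Delta$ be scalar with positive dead time. For a stable, proper, real rational filter $H$, the *encapsulation* $\mathcal E_H:v\mapsto y$ is defined by
$$y=H(v-\Delta(y)).$$
This equation has a unique solution in $\mathcal L_{2e}$, found one dead time at a time. The friction example in [2] uses $H(s)=1/(s+a)$, which meets the conditions below when $a>C_1$.

**Theorem 7.** *Let $T=\infty$ and $\tau,C_0,C_1>0$. There is a scalar time-invariant operator $\Delta$, with dead time $\tau$, bias $C_0$ and slope $C_1$, that has no $(0,\gamma)$-splitting for any finite $\gamma$. Neither does any of its encapsulations $\mathcal E_H$ with $H(0)\ne0$ and $C_1\|H\|_\infty<1$.*

*Proof.* We again rescale to $C_0=C_1=1$, which replaces $H$ by $C_1H$.

**Step 1: starting the tree by input energy.** Take $\Gamma,R,U$ from Proposition 5 with $d=1/\sqrt m$ and $\varepsilon=1/2$. For $0<\kappa\le1/(8R)$, define
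$$\mu_v(s)=\kappa^2v(s)^2\,\mathbf 1\{\kappa\|(v)_s\|<1\},\qquad\Lambda(v)=\int_0^\infty\mu_v(s)\,S_s\Gamma(S_s^*v)\,ds.$$
A change of variable shows that $\Lambda$ is time-invariant. Only $s\le t-\tau$ contributes to $(\Lambda(v))_t$, so $\Lambda$ has dead time $\tau$. Since $\int\mu_v=\min\{1,\kappa^2\|v\|^2\}$,
$$\|\Lambda(v)\|\le R\min\{1,\kappa^2\|v\|^2\}.\tag{7}$$

Given $v$ and $\bar v$, let $t\le\infty$ be the first time at which either density has accumulated mass one. Then
$$\int_0^t|\mu_v-\mu_{\bar v}|\le\kappa^2\|(v-\bar v)_t\|\,\|(v+\bar v)_t\|\le2\kappa\|v-\bar v\|.$$
After $t$, one density vanishes, and the remaining mass of the other is at most this same integral. Hence $\int|\mu_v-\mu_{\bar v}|\le4\kappa\|v-\bar v\|$. It follows that $\Lambda$ has bias $1$ and slope $3/2+4\kappa R\le2$.

Let $u_0=(\kappa\sqrt{h_0})^{-1}\mathbf 1_{[0,h_0]}$ with $0<h_0<h$. For $u\in U$, continuity of $\Gamma$ and of shifts gives
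$$\Lambda(u_0+u)=\frac1{h_0}\int_0^{h_0}S_s\Gamma(S_s^*u)\,ds\longrightarrow\Gamma(u)\qquad(h_0\to0).$$
Fix $h_0$ so that the error is at most one on $U$, and put $V=u_0+U$. Proposition 5 yields:

**(P)** A causal operator with zero bias that is within $\rho-1$ of $\Lambda$ on $V$ has slope at least $\sqrt m-1/2$.

For $v\in V$, the signal $\Lambda(v)$ is supported in the sets $O_k+[0,h_0]$. It starts after $h_0$, and its left shifts by at most $h_0$ miss every $I_k$. Therefore
$$\Lambda(v+\alpha\Lambda(v))=\Lambda(v)\qquad(v\in V,\ \alpha\in\mathbb R).\tag{8}$$

**Step 2: slowing down.** For $L\ge1$, let $(Wv)(t)=L^{-1/2}v(t/L)$. This map is unitary. Replacing $\Lambda$ by $W\Lambda W^{-1}$ and $V$ by $WV$ preserves time invariance, dead time $\tau$, the bias and slope, (7), (8) and (P). By dominated convergence, we can choose $L$ so that, after this replacement,
$$\frac1{2\pi}\int_{-\infty}^\infty\min\{1,\omega^2\}\,|\hat z(\omega)|^2\,d\omega\le1\qquad(z\in V\cup\Lambda(V)).\tag{9}$$

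**Step 3: summation.** Put $b_j=2^{-j-1}$. Construct $\Lambda_j,R_j,V_j$ successively by Steps 1 and 2, with
$$m_j=16^j,\qquad A_j=1+\sum_{i<j}R_i,\qquad\rho_j=1+jA_j/b_j.$$
The sets $Z_i=\{v+\alpha\Lambda_i(v):v\in V_i,\ |\alpha|\le1\}$ are bounded. By (7), we can choose $\kappa_j$ so small that $\|\Lambda_j(z)\|\le1$ on $Z_i$ for every $i<j$.

The series $\Delta=\sum_jb_j\Lambda_j$ converges because $\|\Lambda_j(v)\|\le1+2\|v\|$. Its sum is time-invariant, with dead time $\tau$, bias $1$ and slope $1$. Moreover,
$$\|\Delta(z)-b_j\Lambda_j(z)\|\le A_j\qquad(z\in Z_j).\tag{10}$$

No causal, locally bounded $F$ can satisfy, for a constant $K$,
$$\|F(v)-b_j\Lambda_j(v)\|\le KA_j\qquad(j\ge1,\ v\in V_j).\tag{11}$$
Indeed, for $j\ge K$, applying (P) to $F/b_j$ shows that the slope of $F$ is at least $b_j(4^j-1/2)$, which is unbounded. By (10), a $(0,\gamma)$-splitting of $\Delta$ would satisfy (11). This proves the first claim.

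**Step 4: encapsulation.** Put $H_0=H(0)$, so that $0<|H_0|\le\|H\|_\infty<1$. There is a constant $K_H$ with $|H(\mathrm i\omega)-H_0|\le K_H\min\{1,|\omega|\}$. For $v\in V_j$, let
$$y=\mathcal E_H(v/H_0),\qquad z=v-H_0b_j\Lambda_j(v)\in Z_j.$$
Using (8),
$$y-z=\frac{H-H_0}{H_0}z+H\big(b_j\Lambda_j(z)-\Delta(z)\big)+H\big(\Delta(z)-\Delta(y)\big).$$
Bound the three terms by (9), (10) and (1), respectively. For every $t$,
$$(1-\|H\|_\infty)\,\|(y-z)_t\|\le2K_H/|H_0|+A_j+1.$$
Thus $\|y-z\|$ is at most a constant multiple of $A_j$, uniformly in $j$.

If $G$ were a $(0,\gamma)$-splitting of $\mathcal E_H$, then $F(v)=\big(v-G(v/H_0)\big)/H_0$ would be causal and locally bounded. Since
$$F(v)-b_j\Lambda_j(v)=\big(z-G(v/H_0)\big)/H_0,$$
it would satisfy (11), a contradiction. ∎

## V. Illustrative Example

A sampled system with two stages shows that the order $\sqrt N$ in Proposition 4 cannot be improved for $C_1<\gamma<\sqrt2\,C_1$.

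Let $N=K+1$ with $K\ge1$, and write the input as $(x_1,\dots,x_K,y)$. The system emits a triangular ripple of each sample and then replays the sample selected by $y$:
$$w_i=\operatorname{dist}(x_i,2\mathbb Z)\quad(i\le K),\qquad w_N=\sum_{i=1}^K\max\{0,1-|y/D-2i|\}\operatorname{sat}(x_i).$$
Here $\operatorname{sat}$ clips to $[0,A]$, where $A\ge3\sqrt K$ is an integer, and $D=2A(A+\sqrt K)$.

At most one gate is nonzero. The estimate (4), with $m=2$ and $d=1$, shows that an input change of norm $s$ changes the output by at most $\sqrt2-1+(1+A/D)s$. The output change is also at most $A+\sqrt K$. For $s\le A+\sqrt K$ we have $As/D\le1/2$. Hence the system has bias $1$ and slope $1$.

Let $F$ be a $(0,\gamma)$-splitting with remainder $\rho$. Draw $x\in\{0,\dots,A-1\}^K$ and $i\in\{1,\dots,K\}$ uniformly and independently. Set $y=2Di$, and consider the effect of increasing $x_i$ by one.

The first $K$ errors do not depend on $y$, so the mean absolute error in output $i$ is at most $\rho/\sqrt K$. After the increase it is at most $\rho/\sqrt K+\rho/A$, since the two sums over $x_i$ differ by one term. The ripple changes by exactly one. Output $i$ of $F$ therefore has mean absolute change at least $1-2\rho/\sqrt K-\rho/A$.

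Telescoping over $x_i$ shows that output $N$ of $F$ has mean change at least $1-2\rho/A$. The two absolute changes sum to at most $\sqrt2\,\gamma$. Since $A\ge3\sqrt K$, we obtain
$$\rho\ge\frac{2-\sqrt2\,\gamma}{3}\sqrt{N-1}.\tag{12}$$
Table I evaluates (2) and (12), rounded outwards.

**Table I.** Bounds on the least remainder at slope $\gamma=1.2$.

| $N$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Lower bound (12) | 1 | 10 | 100 |
| Upper bound (2) | 21 | 201 | 1996 |

At the same slope, Proposition 1 gives a noncausal approximation with error below $1.28$ for every $N$.

## VI. Conclusion

The bias in an incremental gain bound cannot always be represented as a bounded disturbance added to a causal Lipschitz model. With $n$ dead times in the horizon, the worst-case threshold for removing it is a gain factor $\sqrt n$, and the threshold for partial removal is linear in the fraction removed. Without a dead time or without a finite horizon, no reduction is possible in general. On the infinite horizon, neither time invariance nor the encapsulations of Theorem 7 guarantee a bias-free splitting.

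We have not settled the boundary case $\gamma=\gamma^*(\beta)$, or the optimal remainder for sampled systems when $\gamma\ge\sqrt2\,C_1$. The counterexamples of Section IV also store arbitrarily many numbers, so better bounds may hold for restricted classes of state-space models.
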